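# SHARP LIMITS TO THE MINIMAX THEOREM FOR POLYNOMIALS ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our purpose is to determine how much of the minimax theorem holds for polynomials on unbounded polyhedra when no regularity condition is imposed at infinity.

The question comes from placing two results of Rockafellar [11] side by side. One is a minimax theorem in which compactness is replaced by "asymptotic regularity". The other, credited there to the referee, is that a polynomial which is convex and bounded below on a polyhedron attains its minimum, the regularity being automatic in that case. For a polynomial $L(x,y)$ to be minimized in $x$ and maximized in $y$, it is not automatic, and saddle-points need not exist. We give two examples showing how far the failure can go, and prove that both are extremal. In the positive statements below, at least one of $\inf\sup L$ and $\sup\inf L$ is assumed finite.

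The first example is a convex-concave polynomial of degree $d\ge3$, with $k$ non-negative variables for each player, whose $\epsilon$-saddle-points all have norm at least $(4\epsilon)^{-\theta}$ for small $\epsilon$, where

$$\theta=\theta(d,k)=\frac{(d-1)^{2k}-1}{d}. \tag{1.1}$$

Conversely, every convex-concave polynomial of degree $d$ on a product of two polyhedra has $\epsilon$-saddle-points of norm $O(\epsilon^{-\theta(d,k)})$, where $k$ is the *smaller* of the two dimensions. The worst exponent is thus found exactly in all degrees and dimensions.

The second example concerns the quasi-convex-concave functions of Sion's theorem [14]. It is a quartic on a product of two quadrants, with $\inf\sup L=1$ and $\sup\inf L=0$. Conversely, we prove the minimax equality for every quasi-convex-concave cubic on a product of polyhedra. More generally, it holds whenever the terms coupling the players are at most quadratic in each player's variables. The same boundary between degrees three and four is known for the attainment of minima by non-convex polynomials on polyhedra [1].

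Convex-concave quadratics have saddle-points by the duality theory of quadratic programming [13; 11.42–11.43]. Another well-studied case is the Lagrangian of a convex polynomial program, which is affine in one player's variables; see [12] on duality gaps and [2] on attainment. Error bounds for convex polynomial systems were given by Borwein, Li and Yao [5], and the optimal exponent was recently obtained in [7]. The extremal system is a chain of power inequalities [5; Example 3.1], inspired by an example of Kollár. With $k$ inequalities of degree $d-1$, that chain forces multipliers of order $\epsilon^{1-(d-1)^k}$. Our first example modifies it so that the chain alternates between the players. For cubics the exponents $1,3,7,15,\dots$ then become $1,5,21,85,\dots$. General conditions for the minimax equality in terms of directions of recession may be found in [3] and [4]. We know of no earlier determination of the exponent (1.1), or of the degree at which the quasi-convex-concave theorem fails.

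The proofs remove one direction of recession at a time, as in [2], [10] and [11]. The accompanying restriction of the opponent's strategies resembles the facial reduction of Borwein and Wolkowicz [6], and the loss of a fixed power at each step is familiar from Sturm's work [15]. The main new ingredients are Lemma 6, which controls the slope of a concave polynomial at a maximizer however distant, and Lemma 7, an obstruction to quasi-concavity on a half-strip.

**2. Examples and theorems.** Let $P\subseteq R^n$ and $Q\subseteq R^m$ be non-empty polyhedral convex sets, and let $L(x,y)$ be a real polynomial. We call $L$ *convex-concave* on $P\times Q$ if $L(\cdot,y)$ is convex on $P$ for each $y\in Q$ and $L(x,\cdot)$ is concave on $Q$ for each $x\in P$. We call it *quasi-convex-concave* if the sets

$$\{x'\in P\mid L(x',y)\le\mu\},\qquad \{y'\in Q\mid L(x,y')\ge\mu\}$$

are convex for all $x\in P$, $y\in Q$ and $\mu\in R$. Nothing is assumed outside $P\times Q$. Put

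$$\varphi(x)=\sup_{y\in Q}L(x,y),\quad \psi(y)=\inf_{x\in P}L(x,y),\quad \alpha=\inf_P\varphi,\quad \beta=\sup_Q\psi .$$

Then $\beta\le\alpha$.

DEFINITION 1. The game $(L,P,Q)$ is *proper* if at least one of $\alpha$ and $\beta$ is finite.

In an improper game either $\alpha=\beta=\pm\infty$, or $\alpha=+\infty$ and $\beta=-\infty$. The last case occurs already for $L=x+y$ on $R\times R$.

DEFINITION 2. A pair $(x,y)\in P\times Q$ is an *$\epsilon$-saddle-point* if $\varphi(x)\le\psi(y)+\epsilon$. For $\epsilon=0$ it is a *saddle-point*.

Writing $r=d-1$, we have from (1.1)

$$\theta(d,0)=0,\qquad \theta(d,k)=r^2\,\theta(d,k-1)+r-1. \tag{2.1}$$

EXAMPLE 1. Let $d\ge3$ and $k\ge1$, and let $P$ and $Q$ both be the non-negative orthant of $R^k$. For $x=(\xi_1,\dots,\xi_k)$ and $y=(\eta_1,\dots,\eta_k)$ set

$$L(x,y)=\sum_{i=1}^k\left(\eta_i\,\xi_{i-1}^{\,r}-\xi_i\,\eta_i^{\,r}\right),\qquad \xi_0=1 .$$

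This polynomial is convex-concave on $P\times Q$ and has degree $d$. If $y\ne0$ and $\eta_i$ is its last non-zero coordinate, letting $\xi_i\to\infty$ shows that $\psi(y)=-\infty$. Since $\psi(0)=0$, we have $\beta=0$.

Let $0<\epsilon\le1/4$ and $x\in P$. We claim that

$$L(x,y)\le\epsilon\ \text{ for all }y\in Q\text{ with }\|y\|\le1\quad\text{implies}\quad \xi_i\ge(4\epsilon)^{-\theta(d,i)}\ \text{ for all }i. \tag{2.2}$$

The inequality holds for $i=0$. If it holds for $i-1$, then $\xi_{i-1}\ge1$, and we may take the vector $y$ whose only non-zero coordinate is $\eta_i=2\epsilon\,\xi_{i-1}^{-r}$. This gives $2\epsilon-\xi_i\eta_i^r\le\epsilon$, so that

$$\xi_i\ge 2^{-r}\epsilon^{1-r}\xi_{i-1}^{\,r^2}\ge(4\epsilon)^{1-r}\xi_{i-1}^{\,r^2}.$$

The claim follows from (2.1). An $\epsilon$-saddle-point has $\varphi(x)\le\beta+\epsilon=\epsilon$, and hence $\|x\|\ge(4\epsilon)^{-\theta(d,k)}$.

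EXAMPLE 2. Let $P$ and $Q$ both be the non-negative quadrant of $R^2$, and set

$$L(x,y)=(1-\xi_1)^2+\xi_1\eta_1\eta_2-\xi_2\eta_1^3 .$$

This is convex in $x$, and it is concave in $y$ when $\xi_1=0$. To prove quasi-concavity when $\xi_1>0$, it suffices to examine the sets

$$\{y\in Q\mid \eta_1\eta_2-\tau\eta_1^3\ge\mu\},\qquad \tau\ge0 .$$

For $\mu>0$ the set is the epigraph of the convex function $\tau\eta_1^2+\mu/\eta_1$ on $\eta_1>0$. For $\mu\le0$ it is the epigraph, over $\eta_1\ge0$, of the continuous function which vanishes while $\tau\eta_1^3\le-\mu$ and equals $\tau\eta_1^2+\mu/\eta_1$ afterwards. The second piece is increasing and has second derivative $2(\tau\eta_1^3+\mu)/\eta_1^3\ge0$. So this function is convex too, and $L$ is quasi-convex-concave.

We have $\varphi(x)=+\infty$ for $\xi_1>0$ and $\varphi(x)=1$ for $\xi_1=0$. Likewise $\psi(y)=-\infty$ for $\eta_1>0$ and $\psi(y)=0$ for $\eta_1=0$. Therefore

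$$\alpha=1,\qquad\beta=0,$$

and both are attained.

The following theorems show that these examples are extremal.

THEOREM 1. *Let $L$ be a polynomial of degree at most $d$, $d\ge2$, which is convex-concave on $P\times Q$, and suppose the game is proper. Let $k=\min\{\dim P,\dim Q\}$. Then $\alpha=\beta$, and there is a constant $C$, depending on $L$, $P$ and $Q$, such that for every $\epsilon\in(0,1]$ some $\epsilon$-saddle-point satisfies*

$$\|x\|+\|y\|\le C\,\epsilon^{-\theta(d,k)}.$$

*For $d\ge3$ and any prescribed positive dimensions of $P$ and $Q$, the exponent cannot be lowered.*

The last assertion follows from Example 1, with idle variables added for one player. The rest is proved in §4.

COROLLARY. *Under the hypotheses of Theorem 1, let $d\ge3$ and $k\ge1$. For large $R$, let $\gamma_R$ be the value of the game restricted to $\|x\|\le R$, $\|y\|\le R$. Then $|\gamma_R-\alpha|=O(R^{-1/\theta(d,k)})$. In Example 1, $\gamma_R-\alpha\ge\frac14R^{-1/\theta(d,k)}$ for all $R\ge1$.*

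*Proof.* If an $\epsilon$-saddle-point $(x,y)$ satisfies the restrictions, both $\gamma_R$ and $\alpha$ lie between $\psi(y)$ and $\varphi(x)$. This gives the upper bound. In Example 1 we have $\alpha=0$. Applying (2.2) to an optimal $x$ of the restricted game shows that no $\epsilon$ with $0<\epsilon<\frac14R^{-1/\theta(d,k)}$ can satisfy $\gamma_R\le\epsilon$.

THEOREM 2. *Let $L$ be quasi-convex-concave on $P\times Q$, and suppose the game is proper. Assume that*

$$L(x,y)=p(x)+q(y)+K(x,y), \tag{2.3}$$

*where $p$ and $q$ are arbitrary polynomials, and the polynomial $K$ has degree at most two in $x$ and at most two in $y$. Then:*

(a) *$\alpha=\beta$;*

(b) *if $K$ is bilinear, there is a saddle-point.*

The proof is given in §5. It yields no bound on the size of the $\epsilon$-saddle-points in (a).

COROLLARY. *Consider the proper quasi-convex-concave polynomial games on polyhedra in which the terms involving both players have degree at most $i$ in $x$ and at most $j$ in $y$, where $i,j\ge1$. All of them have saddle-points if and only if $i=j=1$. All of them satisfy $\alpha=\beta$ if and only if $i\le2$ and $j\le2$. If the total degree is bounded by $d$ instead, the respective conditions are $d\le2$ and $d\le3$.*

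*Proof.* Sufficiency is Theorem 2. For necessity use Example 1 with $d=3$ and $k=1$, Example 2, and the games obtained by exchanging the players.

**3. Removal of a direction.** This section contains the part of the argument common to both theorems. We write $A(X)$ for the recession cone of a closed convex set $X$, $\operatorname{aff}X$ for its affine hull, and $\operatorname{ri}X$ for its relative interior.

Given $u\in A(P)$, a polynomial $f$ is *non-increasing along* $u$ if $f(x+tu)$ is non-increasing in $t\ge0$ for every $x\in P$. It is *invariant along* $u$ if all these functions of $t$ are constant. A polynomial vanishing on a convex set vanishes on its affine hull, so invariance extends to all $x\in\operatorname{aff}P$ and $t\in R$.

The first two lemmas are small variations on facts in [10] and [11].

LEMMA 1. *Let the polynomial $f$ be quasi-convex on $P$ and bounded above on some ray in $P$ with direction $u$. Then:*

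(a) *$f$ is non-increasing along $u$;*

(b) *if $f(x_1+tu)$ is bounded below for $t\ge0$ for one $x_1\in\operatorname{ri}P$, then $f$ is invariant along $u$;*

(c) *if $f$ is convex on $P$, then $f(x+tu)=f(x)-\sigma t$, with $\sigma\ge0$ independent of $x\in P$.*

*Proof.* (a) Given $x\in P$, some closed convex level set of $f$ contains both $x$ and the given ray. It therefore contains $x+tu$ for $t\ge0$. Thus the polynomial $f(x+tu)$ is constant or tends to $-\infty$. In the second case quasi-convexity makes it non-increasing.

(b) If $f$ is not invariant along $u$, its derivative in the direction $u$ is non-zero on a dense subset of $P$. The set of $x\in P$ for which $f(x+tu)\to-\infty$ is then dense in $P$. It is convex by quasi-convexity, so it contains $\operatorname{ri}P$.

(c) A convex non-increasing polynomial on a half-line is affine, so $f(x+tu)=f(x)-\sigma(x)t$. Fix $x_0\in P$, and add to $f$ a linear function taking the value $\sigma(x_0)$ at $u$. Part (a), applied to the sum, gives $\sigma(x)\ge\sigma(x_0)$ for all $x\in P$. Since $x_0$ is arbitrary, $\sigma$ is constant.

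LEMMA 2. *Let $\{f_i\}$ be any family of polynomials quasi-convex on $P$. Suppose the sets $X_i=\{x\in P\mid f_i(x)\le\mu_i\}$ have the finite intersection property but no common point. Then there is a $u\in A(P)$ along which every $f_i$ is non-increasing and at least one is not invariant.*

*Proof.* We use Rockafellar's extension of Helly's theorem [11; Corollary 1 to Theorem 1]. It gives a common point for closed convex sets $X_i\subseteq P$ with the finite intersection property, provided that $(X_i+Ru)\cap P=X_i$ for all $i$ whenever $u$ belongs to every $A(X_i)$. In our case some such $u$ must violate this proviso, so some $f_i$ is not invariant along $u$. All the $f_i$ are non-increasing along $u$ by Lemma 1(a).

Together with Lemma 1(b), this recovers the fact that a polynomial quasi-convex and bounded below on $P$ attains its minimum. We shall also use both lemmas with signs reversed.

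Call $u\in A(P)$, $u\ne0$, a *descent direction* of the game if $L(\cdot,y)$ is non-increasing along $u$ for every $y\in Q$. Exchanging the players means replacing $L(x,y)$ by $-L(y,x)$ on $Q\times P$. This preserves the hypotheses and conclusions of both theorems.

LEMMA 3. *Suppose a proper quasi-convex-concave game has no saddle-point. Then, after exchanging the players if necessary, $\beta$ is finite and there is a descent direction.*

*Proof.* We may assume $\beta$ finite. Sion's theorem [14] gives the minimax equality for a continuous quasi-convex-concave function on a product of convex sets, one of which is compact. Hence, for every polytope $Y\subseteq Q$,

$$\inf_{x\in P}\sup_{y\in Y}L(x,y)=\sup_{y\in Y}\psi(y)\le\beta .$$

The sets $\{x\in P\mid L(x,y)\le\mu\}$, for $y\in Q$ and $\mu>\beta$, thus have the finite intersection property. If there is no descent direction, Lemma 2 gives an $\bar x$ with $\varphi(\bar x)\le\beta$. In particular $\alpha=\beta$ is finite.

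If the exchanged game has no descent direction either, the same argument gives a $\bar y$ with $\psi(\bar y)\ge\alpha$. Then $(\bar x,\bar y)$ is a saddle-point, contrary to assumption.

Suppose now that $L$ is quasi-convex-concave, $\beta$ is finite, and $u$ is a descent direction. Let $\pi$ be the orthogonal projection with kernel $Ru$, and put

$$Q(x)=\{y\in Q\mid L(x+tu,y)\text{ is constant in }t\},\qquad Q'=\bigcap_{x\in P}Q(x),\qquad P'=\pi P. \tag{3.1}$$

LEMMA 4. (a) *Each $Q(x)$ is closed and convex, and $Q(x)=Q'$ for $x\in\operatorname{ri}P$.*

(b) *$Q'$ is non-empty and equals $Q\cap\operatorname{aff}Q'$. In particular it is polyhedral, and $\dim Q'<\dim Q$ unless $Q'=Q$.*

(c) *$L(\pi x,y)=L(x,y)$ on $P\times Q'$. The game $(L,P',Q')$ is quasi-convex-concave, is convex-concave if the original game is, and has lower value $\beta$. Also $\dim P'=\dim P-1$.*

(d) *There is a constant $C$ such that each $x'\in P'$ equals $\pi x$ for some $x\in P$ with $\|x\|\le C(1+\|x'\|)$.*

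*Proof.* The set $Q(x)$ is defined in $Q$ by polynomial equations, so it is closed. It consists of those $y\in Q$ for which $L(x+tu,y)$ is bounded below for $t\ge0$, so it is convex by quasi-concavity. Lemma 1(b) completes the proof of (a).

Outside $Q'$ we have $\psi=-\infty$. Hence $Q'$ is non-empty and $\sup_{Q'}\psi=\beta$. The equations defining the convex set $Q'$ hold on its affine hull, which proves (b). For $y\in Q'$ the function $L(\cdot,y)$ is invariant along $u$, and (c) follows.

For (d), describe $P$ by finitely many inequalities $a_j\cdot x\ge b_j$, where necessarily $a_j\cdot u\ge0$. Those with $a_j\cdot u=0$ hold on the whole line $x'+Ru$. The others hold at $x'+tu$ once $t$ exceeds a fixed multiple of $1+\|x'\|$.

**4. Proof of the bound on approximate saddle-points.** Two estimates are needed to return from $Q'$ to $Q$. The letters $C$ and $c$ denote positive constants which may change from line to line.

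We use three standard facts. First, all norms on a space of polynomials of bounded degree are equivalent. Second, a polyhedron is the sum of a polytope and its recession cone. Third, by Hoffman's theorem [9], the distance to the solution set of a fixed consistent finite system of linear inequalities is at most a constant times the largest violation.

The exponent in the next lemma is known for polynomials convex on the whole space [7]. We need convexity on $Q$ alone, with a constant valid on all of $Q$.

LEMMA 5. *Let $g$ be a polynomial of degree at most $r$, $r\ge1$, which is convex and non-negative on $Q$. Suppose $Z=\{z\in Q\mid g(z)=0\}$ is non-empty, and put $\rho=\operatorname{dist}(z,Z)$. Then*

$$g(z)\ge c\min\{\rho,\rho^r\}\qquad\text{for all } z\in Q .$$

*Proof.* The set $Z$ is convex, and so $Z=Q\cap N$ with $N=\operatorname{aff}Z$. Assume $Z\ne Q$, and place the origin in $\operatorname{ri}Z$. The cone $T$ generated by $Q$ is polyhedral and contains the subspace $N$. Choose $\delta>0$ so that the points of $T$ of norm at most $2\delta$ belong to $Q$. Let $E$ be the compact set of unit vectors in $T$ orthogonal to $N$.

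Let $w\in N$, $\|w\|\le\delta$, and $e\in E$. On $0\le b\le\delta$ the polynomial $g(w+be)$ is convex and non-negative, and it vanishes at $b=0$. It is therefore non-decreasing. Its value at $b=\delta$ has a positive lower bound independent of $w$ and $e$, by compactness. For a polynomial of degree at most $r$, the maximum modulus on $[0,\delta]$ is at most $C(\delta/b)^r$ times that on $[0,b]$. Hence

$$g(w+be)\ge c\,b^r\qquad(0\le b\le\delta). \tag{4.1}$$

Now let $z\in Q\setminus Z$. Its nearest point in $Z$ is the sum of a point in a fixed polytope and a vector $v\in A(Z)$. Thus $\|z-v\|\le C+\rho$. We have $v\in Z$, and $g$ is invariant along $v$ by Lemma 1.

Write $z-v=w+\sigma e$ with $w\in N$, $e\in E$ and $\sigma=\operatorname{dist}(z,N)$. Hoffman's theorem gives $\sigma\ge c\rho$. Put $\lambda=\delta/(\delta+\|z-v\|)$. Convexity, invariance and (4.1) yield

$$\lambda g(z)\ge g(v+\lambda(z-v))=g(\lambda w+\lambda\sigma e)\ge c\,(\lambda\sigma)^r .$$

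Consequently $g(z)\ge c\rho^r(1+\rho)^{1-r}$, which proves the lemma.

LEMMA 6. *There are constants $D$ and $C$, depending only on $Q$ and $d$, with the following property. Let $h$ be a polynomial of degree at most $d$, concave on $Q$. Let $Z\subseteq Q$ be polyhedral, and let $y\in Z$ satisfy $\sup_Zh\le h(y)+1$. If $M\ge1$ and $\|\nabla h\|\le M$ within distance $D$ of $y$, then*

$$h(z)\le\sup_Zh+CM\operatorname{dist}(z,Z)\qquad\text{for all } z\in Q .$$

*Proof.* Restricting to $\operatorname{aff}Q$ does not increase gradients, so we may assume that $Q$ has interior points. Write $Q=B+A(Q)$, where $B\subseteq Q$ is a polytope with interior points, and let $D$ be the diameter of $B$. Some translate $B'\subseteq Q$ of $B$ contains $y$.

The function $h$ attains its maximum over $Z$ at some point $w$, as noted after Lemma 2. We shall bound $\nabla h(w)$ without bounding $\|w-y\|$.

Put $y_s=y+s(w-y)$. For $0\le s\le1$ the polynomial $h(y_s)-h(y)$ has values in $[0,1]$. Its derivative at $s=0$ is therefore bounded:

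$$\nabla h(y)\cdot(w-y)\le C .$$

Let $W$ be the convex hull of $B'$ and $w$. Concavity gives, for $z\in W$,

$$-DM\le h(z)-h(y)\le\nabla h(y)\cdot(z-y)\le DM+C. \tag{4.2}$$

For $0\le s\le\frac12$, the set $(1-s)B'+sw$ lies in $W$ and contains $y_s$. It is a homothetic copy of the fixed polytope $B$, with ratio between $\frac12$ and $1$. By (4.2) and equivalence of norms,

$$\|\nabla h(y_s)\|\le CM\qquad(0\le s\le\tfrac12).$$

But $\nabla h(y_s)$ is a polynomial in $s$ of degree less than $d$. Its value at $s=1$ is thus also bounded, that is, $\|\nabla h(w)\|\le CM$.

Finally, let $z'$ be the point of $Z$ nearest to $z\in Q$. Since $w$ maximizes $h$ on $Z$, we have $\nabla h(w)\cdot(z'-w)\le0$. Hence

$$h(z)\le h(w)+\nabla h(w)\cdot(z-w)\le h(w)+CM\|z-z'\| .$$

*Proof of Theorem 1.* It is enough to construct the $\epsilon$-saddle-points, since their existence implies $\alpha=\beta$. We use induction on $\dim P+\dim Q$. There is nothing to prove if a saddle-point exists, and this covers dimension zero. By Lemma 3 we may otherwise assume that $\beta$ is finite and that $u$ is a descent direction.

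Apply the induction hypothesis to $(L,P',Q')$, and put $k'=\min\{\dim P',\dim Q'\}$. By Lemma 4(c) and (d), for each $\epsilon\in(0,1]$ there are $x\in P$ and $y\in Q'$ with

$$\sup_{z\in Q'}L(x,z)\le\psi(y)+\epsilon,\qquad R:=1+\|x\|+\|y\|\le C\epsilon^{-\theta(d,k')}. \tag{4.3}$$

If $Q'=Q$ we are done, since $k'\le k$. Otherwise *both* dimensions have dropped, and $k'\le k-1$.

By Lemma 1(c),

$$L(x'+tu,z)=L(x',z)-t\,g(z)\qquad(x'\in P,\ z\in Q,\ t\ge0),$$

where $-g(z)$ is the derivative of $L(\cdot,z)$ in the direction $u$ at a fixed point of $P$. Thus $g$ is a polynomial of degree at most $r=d-1$, independent of $\epsilon$. It is non-negative on $Q$, with zero set $Q'$. It is convex on $Q$, being the limit of $-L(x'+tu,\cdot)/t$ as $t\to\infty$.

Apply Lemma 5 to $g$, and Lemma 6 to $h=L(x,\cdot)$ and $Z=Q'$. The hypothesis of Lemma 6 follows from (4.3), because $\psi(y)\le h(y)$. Within distance $D$ of $y$ we have $\|\nabla h\|\le CR^r$. So, with $\rho=\operatorname{dist}(z,Q')$,

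$$L(x+tu,z)\le\psi(y)+\epsilon+M\rho-ct\min\{\rho,\rho^r\}\qquad(z\in Q), \tag{4.4}$$

where $1\le M\le CR^r$ and the constants do not depend on $\epsilon$.

Take $t=c^{-1}M^r\epsilon^{1-r}$. If $\rho\le\epsilon/M$, the last two terms of (4.4) total at most $\epsilon$. If $\rho>\epsilon/M$, then $\min\{\rho,\rho^r\}\ge(\epsilon/M)^{r-1}\rho$, and they total at most zero. Hence $(x+tu,y)$ is a $2\epsilon$-saddle-point of the original game. By (4.3) and (2.1),

$$\|x+tu\|+\|y\|\le CR^{r^2}\epsilon^{1-r}\le C\epsilon^{-r^2\theta(d,k-1)-(r-1)}=C\epsilon^{-\theta(d,k)}.$$

Replacing $\epsilon$ by $\epsilon/2$ finishes the proof.

**5. The quasi-convex-concave case.** Example 2 exhibits two new difficulties. Take $u=(0,1)$ there. When $\xi_1>0$, the function $L(x+tu,\cdot)$ is unbounded above on $Q$ for every $t$, although it is bounded on $Q'$. In general, moreover, $Q(x)$ may exceed $Q'$ when $x$ is on the boundary of $P$. Under (2.3), one lemma in the plane will deal with both.

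Fix a bound $d$ on the degree of $L$. Let $\mathcal F$ be the set of polynomials $F(b,s)$ of degree at most $d$ such that:

(i) $F$ is quasi-concave on the half-strip $0\le b\le1$, $s\ge0$;

(ii) $F(0,s)=0$ for all $s$;

(iii) $F$ is non-decreasing in $s$ on the half-strip, and is not independent of $s$.

Let $\Gamma$ be the closure of the set of traces $F(b,0)$, $F\in\mathcal F$, in the space of polynomials in $b$ of degree at most $d$. Positive multiples of members of $\Gamma$ belong to $\Gamma$.

LEMMA 7. *If $\gamma\in\Gamma$ has degree at most two and $\gamma\le0$ on $[0,1]$, then $\gamma=0$.*

*Proof.* Take $F_\nu\in\mathcal F$ with $F_\nu(\cdot,0)\to\gamma$. Replacing $s$ by $\lambda s$, $\lambda>0$, preserves both membership in $\mathcal F$ and the trace. In this way we can give $F_\nu(b,s)-F_\nu(b,0)$ norm one, for a fixed norm on polynomials. A subsequence then converges to a polynomial $F$ which still depends on $s$. The other conditions pass to the limit, so $F\in\mathcal F$ and $F(b,0)=\gamma(b)$. By (ii),

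$$F(b,s)=c_1b+c_2b^2+c_3bs+(\text{terms of degree at least }3),\qquad \gamma(b)=c_1b+c_2b^2 .$$

By (iii), $F(b_1,s)\to+\infty$ for some $b_1\in(0,1]$. Choose $s_1>0$ with $F(b_1,s_1)\ge0$. Quasi-concavity gives

$$F(\lambda b_1,\lambda s_1)\ge0\qquad(0\le\lambda\le1). \tag{5.1}$$

Thus $c_1\ge0$. Since $\gamma\le0$, it follows that $c_1=0$ and $c_2\le0$. Now (5.1) gives $c_2b_1+c_3s_1\ge0$.

Suppose $c_2<0$. Then $c_3>0$, and

$$c_2b^2+c_3bs=\lim_{\lambda\downarrow0}\lambda^{-2}F(\lambda b,\lambda s)$$

is quasi-concave on the non-negative quadrant. After positive changes of scale, so is $b(s-b)$. But this function equals $-9$ at $(3,0)$ and at $(9,8)$, and $-12$ at their midpoint. Hence $c_2=0$.

In the next two lemmas, $L$ satisfies the hypotheses of Theorem 2, $\beta$ is finite, and $u$ is a descent direction. We keep the notation (3.1).

LEMMA 8. *For every $x\in P$,*

$$\inf_{t\ge0}\varphi(x+tu)\le\sup_{y\in Q(x)}L(x,y).$$

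*Proof.* Suppose not, and take a real number $\mu$ strictly between the two sides. The sets

$$\{y\in Q\mid L(x+tu,y)\ge\mu\},\qquad t\ge0,$$

are non-empty, decrease with $t$, and are disjoint from $Q(x)$. In particular $Q(x)\ne Q$. They have no common point, since at such a point $L(x+tu,y)$ would be bounded below in $t$, and hence constant.

By Lemma 2 there is a $v\in A(Q)$ along which all the functions $L(x+tu,\cdot)$ are non-decreasing, while one of them, say for $t=t_0$, is not invariant.

Fix $y_0\in Q'$. For $s,t\ge0$ we have $L(x+tu,y_0+sv)\ge L(x,y_0)$, so $y_0+sv\in Q(x)$. The non-decreasing polynomial $L(x,y_0+sv)$ is then bounded above by $\mu$, and is constant. Therefore

$$L(x+tu,y_0+sv)=L(x,y_0)\qquad(s,t\ge0). \tag{5.2}$$

Choose $y_1\in Q\setminus Q(x)$ at which the derivative of $L(x+t_0u,\cdot)$ in the direction $v$ is non-zero. This is possible because only two proper algebraic subsets of $Q$ have to be avoided. Set

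$$F_t(b,s)=L\big(x+tu,\ y_0+b(y_1-y_0)+sv\big)-L(x,y_0).$$

The derivative $\partial F_t/\partial s$ at $(1,0)$ is a non-zero polynomial in $t$. In view of (5.2), $F_t\in\mathcal F$ for all large $t$.

Since $y_1\notin Q(x)$, the polynomial $F_t(b,0)$ has degree $j\ge1$ in $t$. Its leading coefficient

$$\gamma(b)=\lim_{t\to\infty}t^{-j}F_t(b,0)$$

is a non-zero member of $\Gamma$. It is non-positive on $[0,1]$ because $u$ is a descent direction. It has degree at most two by (2.3), since $q$ contributes nothing involving $t$ and $p$ nothing involving $b$. This contradicts Lemma 7.

LEMMA 9. *For every $x_0\in P$, we have $\alpha\le\sup_{y\in Q'}L(x_0,y)$.*

*Proof.* Suppose that $\sup_{Q'}L(x_0,\cdot)<\mu<\alpha$. By Lemma 8 there is a point $y_1\in Q(x_0)\setminus Q'$.

Take $x_1\in\operatorname{ri}P$ and put $x_a=x_0+a(x_1-x_0)$. For $0<a\le1$ we have $Q(x_a)=Q'$. Lemma 8 therefore shows that the sets

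$$Y_a=\{y\in Q'\mid L(x_a,y)\ge\mu\},\qquad 0<a\le1,$$

are non-empty. If $a<a'$ and $y\in Y_a$, quasi-convexity gives

$$\mu\le\max\{L(x_0,y),\,L(x_{a'},y)\},$$

so $y\in Y_{a'}$. Thus the sets are nested. By continuity at $a=0$, they have no common point.

Lemma 2, applied on $Q'$, now supplies $v\in A(Q')$ and $y_0\in Q'$ such that the polynomial $L(x_a,y_0+sv)$ is non-decreasing in $s\ge0$ for $0<a\le1$ and is not independent of $s$. For $a=0$ it is non-decreasing by continuity and bounded above by $\mu$, hence constant.

Fix $s\ge0$ and $0<b\le1$, and let $y=y_0+b(y_1-y_0)+sv$. The closed convex set $Q(x_0)$ contains $y_1$ and the ray from $y_0$ in the direction $v$, so it contains $y$. On the other hand $y\notin\operatorname{aff}Q'$ by Lemma 4(b), so $y\notin Q(x_1)$. It follows that

$$(a,t)\longmapsto L(x_0,y)-L(x_a+tu,y)$$

belongs to $\mathcal F$, with $(a,t)$ as coordinates on the half-strip. Taking its trace and letting $b\downarrow0$, we find that

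$$G_s(a)=L(x_0,y_0)-L(x_a,y_0+sv)$$

belongs to $\Gamma$ for every $s\ge0$.

This polynomial has positive degree in $s$, and it is non-increasing in $s$ for $0\le a\le1$. Its leading coefficient in $s$ is therefore a non-zero member of $\Gamma$, non-positive on $[0,1]$. By (2.3) that coefficient has degree at most two in $a$. Again Lemma 7 is contradicted.

*Proof of Theorem 2.* We use induction on $\dim P+\dim Q$. As before, Lemma 3 allows us to assume that $\beta$ is finite and that $u$ is a descent direction.

(a) The game $(L,P',Q')$ has lower value $\beta$, and by induction it has upper value $\beta$. Lemmas 9 and 4(c) give

$$\alpha\le\inf_{x\in P}\sup_{y\in Q'}L(x,y)=\beta .$$

(b) By induction and Lemma 4(c), there is a saddle-point $(x,y)$ on $P\times Q'$, with value $\beta$. Since $K$ is bilinear and $L(\cdot,y)$ is invariant along $u$,

$$L(x'+tu,z)=L(x',z)-t\,g(z)\quad(x'\in P),\qquad g(z)=K(u,y-z).$$

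The affine function $g$ is non-negative on $Q$, and its zero set there is $Q(x)=Q'$. By Lemma 8 we may move $x$ along $u$ until $h=L(x,\cdot)$ is bounded above on $Q$. This does not change $h$ on $Q'$, where $h\le\beta$. It remains to find $t\ge0$ with $h-tg\le\beta$ on $Q$, for then $(x+tu,y)$ is a saddle-point.

Let $V$ be the space of vectors parallel to $\operatorname{aff}Q$ along which both $h$ and $g$ are invariant on $\operatorname{aff}Q$. Projecting $Q$ orthogonally along $V$ changes neither the values of the pair $(h,g)$ nor the quasi-concavity of $h-g=L(x+u,\cdot)$. We may thus assume $V=\{0\}$.

The set $Y=\{z\in Q\mid h(z)-g(z)\ge\beta\}$ is non-empty, closed and convex, and $g$ is bounded on it. If $v\in A(Y)$, then $g$ is invariant along $v$, and so is $h-g$ by Lemma 1. Hence $v=0$, and $Y$ is compact.

Since $h$ is Lipschitz on bounded sets, Hoffman's theorem gives

$$h(z)\le\beta+C\operatorname{dist}(z,Q')\le\beta+C'g(z)\qquad(z\in Y).$$

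Outside $Y$ we have $h-g<\beta$. So $t=\max\{1,C'\}$ has the required property.

*Remark.* The dimensions in Example 2 are also least possible, whatever the degree: if $\alpha$ and $\beta$ are finite and unequal for a quasi-convex-concave polynomial, then $P$ and $Q$ both have dimension at least two.

Indeed, suppose $\dim P\le1$. The proof of Lemma 3 shows that there is a descent direction $u$. Take $x$ with $\varphi(x)<\infty$, and let $\beta<\mu<\alpha$. The sets $\{y\in Q\mid L(x+tu,y)\ge\mu\}$, $t\ge0$, are non-empty and nested, and the functions defining them are bounded above. By Lemmas 1(b) and 2 they have a common point $y$. Since $P$ is a ray or a line with direction $u$, we get $\psi(y)\ge\mu>\beta$, which is impossible. The case $\dim Q\le1$ is symmetric.
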